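# Max Pooling Selects Gabor Filters: Sharp Limits on Shift Invariance in Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Max pooling is known to restore part of the shift invariance lost by a subsampled convolution, provided that the filter is Gabor-like. This paper proves the converse, and determines how much invariance can be restored by any filter at all. For stationary Gaussian images, pooling over $n\ge4$ points retains at least the fraction $1-\frac{\sin(2\pi/n)}{2\pi/n}$ of the mean squared sensitivity to shifts, whatever the filter and the stride. The constant is sharp. For the usual pooling grids, the excess over this constant is comparable to the mean squared distance from the filtered spectrum to a single pair of frequencies, taken from an explicit finite set. Under the $|\xi|^{-2}$ power law of natural images, the optimal filters of a given size converge to Gabor functions as the size grows. For finite subpixel shifts and large $n$, the least relative error among band-pass filters is asymptotically $\pi^2\sqrt{2/45}\,n^{-2}$, and only Gabor-like filters attain it. The much weaker requirement of an error $o(1/(n\log n))$ already forces an oriented, nearly periodic pattern. The main tool is a dimension-free inequality for convex cones in Gaussian space.

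## 1 Introduction

The first layers of many convolutional neural networks (CNNs) consist of a subsampled convolution followed by max pooling. Subsampling makes the output sensitive to small translations. After training, many of the filters resemble oriented sinusoids under a smooth window. This paper shows that such filters are exactly those which allow max pooling to minimize this sensitivity.

### 1.1 Motivations and Main Contributions

Leterme et al. (2022) showed that max pooling applied after a Gabor-like filter approximates a complex modulus, except at certain frequencies. It thereby inherits some of the shift invariance of the modulus. In their analysis, the shape of the filter is a hypothesis drawn from observation. A trained network is however free to choose its filters, which raises two questions. How much invariance can max pooling achieve with the best filter? And is the Gabor hypothesis necessary?

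We answer both questions for Gaussian image models.

1. **A universal limit.** No filter allows $3\times3$ max pooling to reduce the root mean square sensitivity to shifts below $28\%$ of its value before pooling. Theorem 1 gives the sharp constant for every grid size.
2. **Necessity of the Gabor hypothesis.** A filter which nearly reaches this limit has essentially one frequency and one orientation (Theorem 2 and Corollary 1). The optimal filters of large prescribed size are Gabor functions with explicit parameters (Theorem 3).
3. **Finite shifts.** Orientation and periodicity are forced long before optimality is reached (Theorem 4). We also find the optimal error, including its constant, and show that it singles out pure sinusoids (Theorem 5).

### 1.2 Related Work

#### 1.2.1 Invariance of Max Pooling

Azulay and Weiss (2019) and Zhang (2019) traced the shift instability of CNNs to aliasing. The link between max pooling and the complex modulus was sketched by Waldspurger (2015) and developed on discrete grids by Leterme et al. (2022). The latter work identified evenly spaced phases as the favorable situation for a Gabor-like filter, an observation on which our Lemma 1 builds. Leterme et al. (2024) then replaced max pooling by a modulus in trained networks. Cahill et al. (2022) studied maxima over a whole group orbit, and King et al. (2026) proved Lipschitz bounds for maxima over transversals of affine groups. These results bound the instability from above.

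#### 1.2.2 Emergence of Gabor and Fourier Features

The mean squared derivative used below is the objective of slow feature analysis (Wiskott and Sejnowski, 2002), from which Sprekeler and Wiskott (2011) derived receptive fields of quadratic units. Anselmi et al. (2013) obtained Gabor templates from localization requirements for joint translation and scale invariance. Marchetti et al. (2024) proved that invariance under a finite group forces Fourier weights in a class of complex-valued models. Torralba and Weiss (2026) proved that sinusoids are optimal for contrastive learning with global average pooling.

In summary, we know of no earlier work providing either of the following:

- a lower bound on the shift instability of max pooling which holds for every filter;
- a characterization of the filters for which max pooling is most stable.

### 1.3 Paper Outline

Fix a stride $m\ge1$ and a grid half-size $q\ge1$. For a real filter $V\in l^2(\mathbb Z^2)$, we study the *real-max-pooling* ($\mathbb R$Max) operator of Leterme et al. (2022),
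$$
U^{\max}X[k]:=\max_{\|p\|_\infty\le q}\,(X*\overline V)[m(2k+p)],\qquad \overline V[k]:=V[-k].
$$
Section 2 proves the universal bound. Section 3 characterizes the filters which approach it, and Section 4 treats finite shifts. Section 5 works out the $3\times3$ grid. Apart from that of the key inequality, the proofs are given in the appendix.

## 2 Shift Sensitivity of $\mathbb R$Max Outputs

### 2.1 Notations

We write $\Omega:=[-\pi,\pi]^2$, $N:=2q+1$, and
$$
\Lambda:=m\{-q,\dots,q\}^2,\qquad n:=|\Lambda|,\qquad \alpha:=\frac\pi n,\qquad \rho_n:=1-\frac{\sin2\alpha}{2\alpha}.
$$
The standard Gaussian measure is denoted by $\gamma$ in any dimension. In dimension one, its density and distribution function are $\varphi$ and $\Phi$. The positive constants $c,C$ may change from line to line.

**Image model.** The input $X$ is a centered stationary Gaussian field with power spectrum $S$ on $\Omega$. Non-integer translations $\mathcal T_u$ are defined by Shannon interpolation. The interpolation of $X*\overline V$ is then a smooth Gaussian field $Y$ on $\mathbb R^2$, with spectral measure $d\mu=(2\pi)^{-2}|\widehat V|^2S\,d\xi$, and
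$$
U^{\max}(\mathcal T_uX)[k]=M(2mk-u),\qquad\text{where}\qquad M(x):=\max_{p\in\Lambda}Y(x+p).
$$
We allow $\mu$ to be any symmetric measure on $\Omega$ such that
$$
0<\sigma^2:=\mathbb E|\nabla Y(0)|^2=\int|\xi|^2d\mu<\infty .
$$
If $\mu$ has infinite mass, $Y$ has stationary increments and is defined up to an additive constant. This does not affect $\nabla M$.

**Sensitivity.** Since $\mathbb E|M(u)-M(0)|^2=\mathbb E\langle\nabla M(0),u\rangle^2+o(|u|^2)$, the fraction of the shift sensitivity which survives pooling is
$$
\rho(\mu):=\frac{\mathbb E|\nabla M(0)|^2}{\mathbb E|\nabla Y(0)|^2}.
$$
This normalization gives no credit for merely blurring the image. The ratio depends only on the probability measure $d\nu:=\sigma^{-2}|\xi|^2d\mu$. For the power law $S(\xi)=|\xi|^{-2}$ of natural images (Field, 1987), $\nu$ is the normalized energy spectrum $|\widehat V|^2$ of the filter itself. We measure the distance to a Gabor-like filter of frequency $\theta$ by
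$$
\Delta(\theta)^2:=\int\min\big(|\xi-\theta|,|\xi+\theta|\big)^2\,d\nu(\xi).
$$

### 2.2 Intuition

Let $\mu_\theta$ be the uniform probability measure on $\{\pm\theta\}$. It describes a Gabor-like filter of vanishing bandwidth, for which $Y(x)=\operatorname{Re}(ze^{i\langle\theta,x\rangle})$ with $z$ standard Gaussian in $\mathbb C=\mathbb R^2$. Max pooling selects the grid point whose phase is nearest to a crest, where the slope is small.

**Lemma 1.** *Let $\theta\in\Omega\setminus\{0\}$.*

1. *We have $\rho(\mu_\theta)=1-\mathcal A/\pi$, where $\mathcal A$ is the area of the polygon with vertices $e^{i\langle\theta,p\rangle}$, $p\in\Lambda$.*
2. *We have $\rho(\mu_\theta)=\rho_n$ if and only if this polygon is a regular $n$-gon. Up to exchanging coordinates, this means that*
$$\theta=\frac{2\pi}m\Big(\frac a{N^2},\frac bN\Big)\qquad\text{with integers }a,b\text{ coprime to }N.$$
*These frequencies form a finite nonempty set $\Theta$ in the interior of $\Omega$.*
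3. *If $\nu_k\to\mu_\theta$ weakly, then $\rho(\mu_k)\to\rho(\mu_\theta)$.*

*Proof.* See Appendix A.1. ∎

For a general filter, the $n$ pooled responses span a space of dimension up to $n$. The planar sectors on which each response wins become convex cones. We have to show that the additional dimensions never help.

### 2.3 An Inequality for Convex Cones

For orthonormal $a,e\in\mathbb R^d$ and $0<\beta\le\pi/2$, define the wedge
$$
W(a,e,\beta):=\{x:\ \langle x,a\rangle>0,\ \langle x,e\rangle\ge\langle x,a\rangle\cot\beta\},
$$
which has measure $\beta/2\pi$. Set $t_0:=\sqrt2\sin\alpha$ and $J(H):=\int_H(\langle x,a\rangle^2-t_0^2)\,d\gamma$. Polar coordinates give
$$
J(W(a,e,\beta))=j(\beta):=\frac1\pi\int_0^\beta(\sin^2s-\sin^2\alpha)\,ds,\qquad j(\alpha)=\frac{\rho_n-t_0^2}{2n}.\tag{1}
$$

The next proposition is the key result of the paper. Wedges are also extremal in the spherical inradius inequality of Bezdek and Schneider (2010), which suggested the comparison.

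**Proposition 1.** *Let $\alpha\le\pi/4$, let $\mathcal C\subset\mathbb R^d$ be a closed convex cone, let $|a|=1$, and set $H:=\mathcal C\cap\{\langle x,a\rangle>0\}$. Then $J(H)\ge j(\alpha)$.*

*Moreover, there are absolute constants $\eta_0,C>0$ with the following property. If $J(H)\le j(\alpha)+\eta\alpha^3$ with $0\le\eta\le\eta_0$, then $H$ is contained in a wedge $W=W(a,e,\beta)$ such that*
$$
|\beta-\alpha|\le C\sqrt\eta\,\alpha\qquad\text{and}\qquad\gamma(W\setminus H)\le C\eta\alpha .
$$

*Proof.* Let $K:=\{y\in a^\perp:a+y\in\mathcal C\}$ and $G(t):=\gamma(tK)$, so that
$$J(H)=\int_0^\infty(t^2-t_0^2)\,G(t)\,\varphi(t)\,dt.$$
If $K$ is a null set, then $J(H)=0$. If $0\in K$, then $G$ is nondecreasing, and $J(H)\ge G(t_0)(1-t_0^2)/2\ge0$. Since $j(\alpha)\le-c\alpha^3$, in both cases the inequality holds and the hypothesis of the second part fails.

Otherwise, let $be$ be the point of $K$ nearest to the origin, with $b>0$ and $|e|=1$. Write $G(t)=\Phi(-g(t))$. Since $K\subset\{\langle y,e\rangle\ge b\}$, we have $g(t)\ge bt$. By convexity, $(t+s)K\supset tK+sbe$ for $s,t>0$. We apply the Gaussian shift inequality (Kuelbs and Li, 1998), which states that
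$$\gamma(E+v)\ge\Phi\big(\Phi^{-1}(\gamma(E))-|v|\big)$$
for every Borel set $E$ and vector $v$. It gives $g(t+s)\le g(t)+bs$. Hence
$$
r(t):=g(t)-bt\quad\text{is nonnegative and nonincreasing.}
$$

Set $b':=g(t_0)/t_0=:\cot\beta'$. The difference $g(t)-b't=r(t)-r(t_0)t/t_0$ is nonnegative for $t\le t_0$ and nonpositive for $t\ge t_0$. Therefore the integrand in
$$
J(H)-j(\beta')=\int_0^\infty(t_0^2-t^2)\big(\Phi(-b't)-G(t)\big)\varphi(t)\,dt\tag{2}
$$
is nonnegative. Since $\pi j'(s)=\sin(s-\alpha)\sin(s+\alpha)$, we also have $j(\beta')-j(\alpha)\ge c\alpha(\beta'-\alpha)^2$. This proves the first part.

Under the hypothesis of the second part, we get $|\beta'-\alpha|\le C\sqrt\eta\,\alpha$, and hence $c\le b't_0\le C$. Furthermore, (2) yields
$$
\int_0^{t_0/2}\big(\Phi(-b't)-G(t)\big)\,dt\le C\eta\alpha.\tag{3}
$$
Let $r_1:=r(t_0/2)\ge r(t_0)$. For $t\le t_0/2$ we have $g(t)-b't\ge r_1/2$, so the integrand in (3) is at least $c\min(r_1,1)$. Thus $r_1\le C\eta$, and $b=b'(1-O(\eta))\ge c/\alpha$.

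Define $\beta$ by $\cot\beta=b$. Then $|\beta-\beta'|\le C\eta\alpha$ and $H\subset W(a,e,\beta)$. Finally,
$$\gamma(W\setminus H)=\int_0^\infty\big(\Phi(-bt)-G(t)\big)\varphi(t)\,dt.$$
The range $t\le t_0/2$ contributes at most $C\eta\alpha+r_1t_0$, by (3). On the remaining range the integrand is at most $r_1\varphi(bt)$, which contributes at most $r_1/b\le C\eta\alpha$. ∎

### 2.4 A Lower Bound for All Filters

Summing Proposition 1 over the cones on which each response wins gives the main result of this section.

**Theorem 1 (Sharp limit of max pooling).** *For every $\mu$ and every unit vector $e$,*
$$
\mathbb E|\partial_eM(0)|^2\ \ge\ \rho_n\,\mathbb E|\partial_eY(0)|^2 .
$$
*In particular $\rho(\mu)\ge\rho_n$. The same holds if $\Lambda$ is replaced by any set of $n\ge4$ points.*

*Proof.* See Appendix A.2. ∎

By Lemma 1, the bound is approached by Gabor-like filters of frequency $\theta\in\Theta$ and small bandwidth, whenever $S$ is positive and bounded near $\theta$. We have $\sqrt{\rho_4}\approx0.603$, $\sqrt{\rho_9}\approx0.282$, and $\rho_n\sim2\pi^2/(3n^2)$. In contrast, the shift error of the complex modulus tends to zero with the bandwidth (Leterme et al., 2022, Theorem 1). No choice of filter closes the gap between the two operators.

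**Remark 1.** For jointly stationary Gaussian color channels, the output of a multichannel convolution is again a field $Y$ as above. The results stated in terms of $\mu$ therefore need no assumption of monochrome filters. In addition, both sides of Theorem 1 are linear in the law of the image. It thus extends to arbitrary mixtures of Gaussian textures, including heavy-tailed scale mixtures.

## 3 From Shift Invariance to Gabor Filters

### 3.1 Concentration in the Fourier Domain

The second part of Proposition 1 shows that, near equality, most cones are close to wedges. Stationarity then forces these wedges into a common plane which is nearly invariant under translations. Such a plane corresponds to one pair of frequencies.

**Theorem 2 (Necessity of the Gabor hypothesis).** *Suppose that $\min\{\operatorname{diam}\Lambda,\ \mu(\Omega)^{1/2}/\sigma\}\le D$. There is a frequency $\theta$ with $|\theta|\ge c$ such that*
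$$
\Delta(\theta)^2\le C\Big(\frac{\rho(\mu)}{\rho_n}-1\Big),
$$
*where $c,C>0$ depend only on $D$.*

*Proof.* See Appendix A.3. ∎

For a fixed grid, the theorem applies to all filters. If the root mean square frequency $\sigma/\mu(\Omega)^{1/2}$ is bounded below, its constants do not even depend on the grid.

### 3.2 Expansion near an Optimal Frequency

In the rest of Section 3, constants may depend on $m$ and $q$. Given $\theta\in\Theta$, we enumerate $\Lambda=\{p_j\}_{j\in\mathbb Z/n\mathbb Z}$ so that $\langle\theta,p_j\rangle\equiv2\alpha j\pmod{2\pi}$, and we set $d_j:=p_{j+1}-p_j$. Define
$$
\Psi(\xi):=\frac1\pi\sum_j\Big(|\xi|^2\sin\alpha\cos\alpha-\langle\theta,\xi\rangle\sin\langle\xi,d_j\rangle+|\theta|^2\cot\alpha\,\sin^2\frac{\langle\xi,d_j\rangle}2\Big)
$$
and the positive definite matrices
$$
B_\theta:=\frac{1-\rho_n}{|\theta|^2}\,I+\frac{\cot\alpha+\sin2\alpha}{4\pi}\sum_jd_jd_j^\top,\qquad B^0_\theta:=\frac{\sin2\alpha}{4\pi}\sum_jd_jd_j^\top .
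$$
Since $\sum_jd_j=0$, a Taylor expansion gives
$$
\Psi(\theta+h)=|\theta|^2\langle B_\theta h,h\rangle+O(|h|^3).\tag{4}
$$
We fix a closed disc $\mathcal D\subset\Omega\setminus\{0\}$, centered at $\theta$, on which $\Psi$ is convex.

**Proposition 2.** *The function $\Psi$ is nonnegative. Suppose that $\tau:=\Delta(\theta)$ is small enough, and let $\theta+h$ be the barycenter of $\mu$ restricted to $\mathcal D$. Then $|h|\le C\tau$ and*
$$
\rho(\mu)-\rho_n=\Big[\int\frac{\Psi(\xi)}{|\xi|^2}\,d\nu-\langle B_\theta h,h\rangle\Big]+\langle B_\theta^0h,h\rangle+O(\tau^3),
$$
*where the bracket is at least $-C\tau^3$.*

*Proof.* See Appendix A.4. ∎

Together with Theorem 2, this shows that near-optimal invariance and closeness to an optimal Gabor-like filter are quantitatively equivalent.

**Corollary 1.** *For every $\mu$,*
$$
c\min_{\theta\in\Theta}\Delta(\theta)^2\ \le\ \rho(\mu)-\rho_n\ \le\ C\min_{\theta\in\Theta}\Delta(\theta)^2 .
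$$

*Proof.* See Appendix A.5. ∎

### 3.3 Optimal Filters of a Given Size

No square-summable filter attains $\rho_n$. We therefore constrain the spatial extent, and consider
$$
\mathcal V_L:=\Big\{V:\ \|V\|_2=1,\ \sum_k|k|^2V[k]^2\le L^2\Big\}.
$$

**Theorem 3 (Optimality of Gabor functions).** *Let $S(\xi)=|\xi|^{-2}$ and $b_*:=\min_{\theta\in\Theta}\operatorname{tr}B_\theta^{1/2}$. As $L\to\infty$,*
$$
\inf_{V\in\mathcal V_L}\rho=\rho_n+\frac{b_*^2}{4L^2}+o(L^{-2}).
$$
*If $V_L\in\mathcal V_L$ attains this value up to $o(L^{-2})$, then*
$$
V_L[k]=c_L\exp\Big(-\frac{b_*\langle B_{\theta_L}^{-1/2}k,k\rangle}{4L^2}\Big)\cos\big(\langle\theta_L,k\rangle+\vartheta_L\big)+R_L[k],\qquad\|R_L\|_2\to0,
$$
*for some reals $c_L,\vartheta_L$ and some $\theta_L\in\Theta$ achieving $b_*$.*

*Proof.* See Appendix A.6. ∎

The Gaussian envelope comes from the uncertainty principle, as in Gabor (1946) and Daugman (1985). Max pooling is responsible for the presence of a single carrier, for its frequency, and for the aspect ratio of the envelope.

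## 4 Adaptation to Finite Shifts

We now assume that $\mu(\Omega)=1$. With $u,u'$ independent and uniform in one pixel $[0,1]^2$, we define the relative error $\varepsilon=\varepsilon(\mu)$ by
$$
\varepsilon^2:=\frac{\mathbb E|M(u)-M(u')|^2}{\Gamma},\qquad\Gamma:=\mathbb E\,M(0)^2 .
$$
The standard bounds $\operatorname{Var}M(0)\le1$ and $0\le\mathbb EM(0)\le\sqrt{2\log n}$, together with $M(0)\ge Y(0)$, give $\frac12\le\Gamma\le1+2\log n$.

Low-pass filters make $\varepsilon$ arbitrarily small without any pooling. We exclude them by fixing a cutoff $0<\lambda\le2/m$. In this section, constants depend only on $m$ and $\lambda$.

### 4.1 Orientation and Periodicity

Set $d(x)^2:=\mathbb E|Y(x)-Y(0)|^2$. For a white noise input, $d(x)=\|\mathcal T_xV-V\|_2/\|V\|_2$. The next lemma turns invariance of $M$ into near-periods of the filter. Inequalities of a similar kind for differences of convex functions are used in optimal transport (Delalande and Mérigot, 2023).

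**Lemma 2.** *Let $f=\max_i\langle\cdot,v_i\rangle$ and $g=\max_k\langle\cdot,v_k'\rangle$ be maxima of finitely many linear forms on $(\mathbb R^d,\gamma)$. Then*
$$
\min_{i,k}|v_i-v_k'|^2\le4\,\mathbb E|f-g|\,\big(\mathbb E|f-g|+\mathbb Ef+\mathbb Eg\big).
$$

*Proof.* See Appendix A.7. ∎

**Theorem 4 (Invariance forces an oriented grating).** *Assume that $\mu\{|\xi|\ge\lambda\}\ge1/2$, and set $\delta^2:=\varepsilon\Gamma$. Then $\delta\ge c/n$. Moreover, if $n\delta^2\le c$, there are an orthonormal basis $(e_1,e_2)$ and a length $1\le\ell\le Cn\delta$ such that*
$$
\int\min\big(1,\,n\langle\xi,e_2\rangle^2\big)\,d\mu\le C(n\delta^2)^2\qquad\text{and}\qquad d(\ell e_1)\le C\delta .
$$

*Proof.* See Appendix A.8. ∎

Thus, as soon as $\varepsilon=o(1/(n\log n))$, the response is nearly constant along $e_2$ and nearly periodic along $e_1$.

**Remark 2.** This threshold is optimal up to the logarithm. Take $\omega=2\pi q/(mN)$ and the plaid $\mu=\frac12(\mu_{(\omega,0)}+\mu_{(0,\omega)})$, which has two orthogonal orientations. The maximum splits over the two coordinates, and each set of phases is a regular $N$-gon. Hence $\varepsilon=O(1-\cos(\pi/N))=O(1/n)$.

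### 4.2 The Optimal Error

For a grating, $M$ is made of nearly parabolic arcs. Their oscillation is bounded below as follows.

**Lemma 3.** *Let $f$ be a $C^2$ function on a compact interval, with $f''\le-\kappa<0$. For every measurable subset $E$ and every real $y$,*
$$\int_E(f-y)^2\ge\frac{\kappa^2|E|^5}{720}.$$

*Proof.* See Appendix A.9. ∎

**Theorem 5 (Sharp limit for finite shifts).** *Let $q\to\infty$, and let $\mu_q$ be probability measures such that $\mu_q\{|\xi|\ge\lambda\}\to1$. Then*
$$
\liminf_{q\to\infty}\ n^2\varepsilon(\mu_q)\ \ge\ \pi^2\sqrt{2/45}.
$$
*The constant is attained by plane waves with frequencies in $\Theta$, and hence by Gabor-like filters of small enough bandwidth. Conversely, if $n^2\varepsilon(\mu_q)$ converges to this constant, there are frequencies $\theta_q$ such that*
$$\int\min\big(|\xi-\theta_q|,|\xi+\theta_q|\big)^2\,d\mu_q\to0.$$

*Proof.* See Appendix A.10. ∎

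## 5 A Case Study: the $3\times3$ Grid

For $q=1$, the optimal frequencies are the points $\frac{2\pi}m(\frac a9,\frac b3)$ of $\Omega$ with $3\nmid ab$, and their transposes. There are $48$ pairs $\pm\theta$ for the stride $m=2$ of ResNet, and $192$ for the stride $m=4$ of AlexNet.

Listing the nine steps $d_j$ gives $\sum_jd_jd_j^\top=m^2\operatorname{diag}(18,y)$, where $y=6$, $18$ or $12$ according as $a\equiv\pm1$, $\pm2$ or $\pm4\pmod9$. For $m=2$, Theorem 3 therefore selects $\theta=(\pm8\pi/9,\pm2\pi/3)$ and its transposes. There, $B_\theta\approx\operatorname{diag}(19.5,6.55)$ and $b_*^2/4\approx12.2$.

For the dual-tree wavelet packets used by Leterme et al. (2022), both coordinates of $m\theta$ are odd multiples of $\pi/4$. At these center frequencies, Lemma 1 gives $\rho\approx0.100$, $0.297$ or $0.550$. The first value is close to the limit $\rho_9\approx0.079$ which binds all filters.

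Subpixel shifts are essential to our lower bounds. For $m=2$ and $\theta=2\pi(\frac19,\frac13)$, an integer shift only permutes the nine phases, so it leaves the pooled plane wave unchanged.

## 6 Conclusion

We determined the best shift invariance that a convolution followed by max pooling can achieve on Gaussian images, for both infinitesimal and finite shifts. In both cases, the Gabor hypothesis is necessary for optimality. The remaining instability belongs to the pooling operator itself, which supports replacing it by a complex modulus.

These results concern one layer without bias or rectification. They describe the optimizers of an invariance criterion, and make no claim about the dynamics of supervised training. Whether the logarithm in the threshold of Theorem 4 can be removed is left open.

## A Appendix – Proofs

### A.1 Proof of Lemma 1

For a plane wave, $|\nabla M(0)|^2=|\theta|^2|z|^2\sin^2s$, where $s$ is the angular distance from $\bar z/|z|$ to the nearest vertex. Let $\omega_j$ be the gaps between consecutive vertices. Since $\mathbb E|z|^2=2$,
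$$
\rho(\mu_\theta)=\frac2\pi\sum_j\int_0^{\omega_j/2}\sin^2s\,ds=1-\frac1{2\pi}\sum_j\sin\omega_j=1-\frac{\mathcal A}\pi.\tag{5}
$$

The regular $n$-gon is the only area maximizer among inscribed polygons with at most $n$ vertices, and it gives the value $\rho_n$. Set $\zeta_k:=e^{im\theta_k}$ for $k=1,2$. If the vertices are all the $n$-th roots of unity, their sum $(\sum_{|l|\le q}\zeta_1^l)(\sum_{|l|\le q}\zeta_2^l)$ vanishes. Up to exchanging coordinates, $\zeta_2^N=1$, and $\zeta_2$ is a primitive $N$-th root because the vertices are distinct. The vertices then form $N$ cosets of the group of $N$-th roots of unity. These cosets fill the $n$-th roots if and only if $\zeta_1^N$ is a primitive $N$-th root. This is the stated form of $\theta$. As $N\ge3$ is odd and coprime to $ab$, no coordinate of $\theta$ equals $\pm\pi$.

For the last claim, normalize $\sigma=1$. The covariances of $(Y(p)-Y(0),\nabla Y(p))_{p\in\Lambda}$ are integrals against $\nu$ of bounded functions which are continuous away from $0$, so they converge. In the limit field, tied maximizers almost surely have the same phase, hence the same gradient. The continuous mapping theorem and uniform integrability conclude the proof. ∎

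### A.2 Proof of Theorem 1

We may assume that $\mathbb E|\partial_eY(0)|^2=1$. Regard $v_p:=Y(p)-Y(0)$ and $a_p:=\partial_eY(p)$ as vectors of the Gaussian Hilbert space $\mathcal H$ generated by the increments of $Y$. By stationarity, $|a_p|=1$. We identify a finite-dimensional subspace containing these vectors with $\mathbb R^d$, so that a vector $w$ represents the variable $\langle x,w\rangle$ with $x\sim\gamma$.

Let $\mathcal C_p:=\{x:\langle x,v_{p'}-v_p\rangle\le0\text{ for all }p'\in\Lambda\}$. If several $v_p$ coincide, so do the fields $Y(\cdot+p)$. In that case we keep one of the cones and replace the others by $\{0\}$. The $2n$ half-cones
$$H_p^\pm:=\mathcal C_p\cap\{\pm\langle x,a_p\rangle>0\}$$
partition $\mathbb R^d$ up to a null set, and $\partial_eM(0)=\langle x,a_p\rangle$ almost everywhere on $\mathcal C_p$. By (1),
$$
\mathbb E|\partial_eM(0)|^2-\rho_n=\sum_{p,\pm}\big(J(H_p^\pm)-j(\alpha)\big),\tag{6}
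$$
where $J$ is taken with $a=\pm a_p$. Each term is nonnegative by Proposition 1. ∎

### A.3 Proof of Theorem 2

Let $\eta:=\rho(\mu)/\rho_n-1$. As $\Omega$ is bounded, we may assume that $\eta$ is smaller than a constant depending on $D$. Use orthonormal coordinates which diagonalize $\int\xi\xi^\top d\mu$, and scale $\mu$ so that the eigenvalues are $1\ge\sigma_2^2$. We keep the notations of Appendix A.2 for the first coordinate direction, and include $b_p:=\partial_2Y(p)$ in $\mathbb R^d$. Then
$$b_p\perp a_p,\qquad|b_p|=\sigma_2,\qquad|v_p-v_{p'}|\le3D.$$
Differentiation along the first axis is a skew-adjoint operator $A$ on $\mathcal H$, given by the multiplier $i\xi_1$. It satisfies $\|A\|\le\pi\sqrt2$ and $a_p-a_{p'}=A(v_p-v_{p'})$.

By Theorem 1, both terms on the left of
$$
\big(\mathbb E|\partial_1M(0)|^2-\rho_n\big)+\big(\mathbb E|\partial_2M(0)|^2-\rho_n\sigma_2^2\big)\le2\eta\rho_n\tag{7}
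$$
are nonnegative. Since $\rho_n\le\alpha^2$, (6) shows that at least $99\%$ of the half-cones satisfy $J(H)\le j(\alpha)+32\eta\alpha^3$. We call them *good*. Proposition 1 places each good $H=H_p^\pm$ in a wedge $W_H=W(\pm a_p,e_H,\beta_H)$. Let $E_H$ be the plane spanned by $a_p$ and $e_H$.

**Step 1: one orientation.** For a unit vector $b\perp a_p$, we have $\int_{W_H}\langle x,b\rangle^2d\gamma\ge\gamma(W_H)$. Indeed, the conditional second moment is $1+\sin(2\beta_H)/(2\beta_H)$ along $e_H$, and the components orthogonal to $E_H$ are independent standard Gaussians. By Cauchy–Schwarz, $W_H\setminus H$ contributes at most $C\sqrt\eta\,\alpha$ to the integral. Summing over good half-cones gives $\mathbb E|\partial_2M(0)|^2\ge0.9\,\sigma_2^2$. As $n\ge9$, we have $\rho_n<0.1$, and (7) implies
$$
\sigma_2^2\le\eta.\tag{8}
$$

**Step 2: the responses are nearly planar.** Let $H=H_p^\pm$ be good, and let $w$ be the unit vector along a nonzero $v_{p'}-v_p$. Write its component orthogonal to $E_H$ as $sw'$, with $s\ge0$ and $|w'|=1$. Consider the points $x\in W_H$ such that $\langle x,w'\rangle\ge1$ and whose projection on $E_H$ has norm less than $s$. They satisfy $\langle x,w\rangle>0$, so they lie outside $H$. They have measure at least $c\alpha s^2$, hence $s^2\le C\eta$. Consequently, every difference $v_{p'}-v_{p''}$ is within $C\sqrt\eta$ of $E_H$.

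**Step 3: the derivatives are spread out.** Call $p$ good if $H_p^+$ is good. There are at least $0.98n$ good points. We claim that, for a small absolute constant $c_0$ and any unit vector $a$, fewer than $0.49n$ good points satisfy $|a_p-a|\le c_0$.

Suppose otherwise, and set $h:=1/10$. For each such $p$, the set $H_p^+$ differs by a set of measure at most $C\sqrt\eta/n$ from the wedge $W_p:=W(a_p,e_{H_p^+},\alpha)$. Since $\cot\alpha\le n/\pi$,
$$
\sum_p\gamma\big(W_p\cap\{\langle x,a_p\rangle<h\}\big)\ge0.49\,\varphi(h)\,n\int_0^h\Phi(-tn/\pi)\,dt\ge1.6\,h\varphi(0).
$$
For the last bound, note that $n\int_0^h\Phi(-tn/\pi)\,dt$ increases with $n$, and exceeds $9h\Phi(-0.29)>3.4h$ at $n=9$.

Conditionally on $W_p$, the second moment of $\langle x,a-a_p\rangle$ is at most $2c_0^2$. Discarding the points where this variable exceeds $h/10$ in absolute value costs a total measure of at most $100c_0^2/h^2$. The disjoint sets $H_p^+$ therefore place a mass of at least $1.5\,h\varphi(0)$ in the slab $\{-0.1h<\langle x,a\rangle<1.1h\}$, if $c_0$ and $\eta$ are small. This slab has measure at most $1.2\,h\varphi(0)$, which proves the claim.

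**Step 4: one frequency.** By Step 3, there are good points $p_0,p_1,p_2$ whose vectors $a_{p_k}$ are pairwise more than $c_0$ apart. These vectors lie on a circle of radius at most $1$, so their triangle has area at least $c_0^3/4$. Set $w_k:=v_{p_k}-v_{p_0}$. Since $Aw_k=a_{p_k}-a_{p_0}$ and $A$ is bounded,
$$|s_1w_1+s_2w_2|\ge c|s|\qquad\text{for all }s\in\mathbb R^2.$$
Let $\Pi$ be the orthogonal projection onto $E:=\operatorname{span}(w_1,w_2)$. By Step 2, each unit vector of $E$ is within $C\sqrt\eta$ of $E_H$, for every good $H$. Both spaces being planes, the converse holds too. In particular, $a_{p_0},a_{p_1},a_{p_2}$ are within $C\sqrt\eta$ of $E$, and so are $Aw_1$ and $Aw_2$. Thus $\|(I-\Pi)A\Pi\|\le C\sqrt\eta$.

The operator $\Pi A\Pi$ is skew-adjoint on a plane, so $(\Pi A\Pi)^2=-\omega^2\Pi$ for some $0\le\omega\le\|A\|$. From $|Aw_1|\ge c_0$ and $|w_1|\le3D$, we get $\omega\ge c$. Moreover $|(A^2+\omega^2)a_{p_0}|\le C\sqrt\eta$, that is,
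$$
\int(\xi_1^2-\omega^2)^2\,\xi_1^2\,d\mu\le C\eta.
$$
With $\theta:=(\omega,0)$, this and (8) give
$$
\Delta(\theta)^2\le\int(|\xi_1|-\omega)^2\xi_1^2\,d\mu+C\int\xi_2^2\,d\mu\le C\eta.\qquad∎
$$

### A.4 Proof of Proposition 2

**Step 1: a nonnegative quadratic form.** For values $y_j\in\mathbb R$ and gradients $g_j\in\mathbb R^2$, set $D_j:=y_j-y_{j+1}$ and
$$
\mathcal L(y,g):=\frac{1-\rho_n}n\sum_j|g_j|^2+\frac1{2\pi}\sum_jD_j\langle\theta,g_j+g_{j+1}\rangle+\frac{|\theta|^2\cot\alpha}{4\pi}\sum_jD_j^2 .
$$
As $\sum_jD_j=0$, the discrete Fourier transform gives $\sum_j(D_j+D_{j-1})^2\le4\cos^2\alpha\sum_jD_j^2$. The middle term is thus at most $\pi^{-1}|\theta|\cos\alpha\,\|D\|_2\|g\|_2$ in absolute value. Since $(1-\rho_n)/n=\pi^{-1}\sin\alpha\cos\alpha$, it follows that $\mathcal L\ge0$.

For a field $Z$, write $\mathcal L(Z)$ for the value obtained with $y_j=Z(p_j)$ and $g_j=\nabla Z(p_j)$. A unit-variance plane wave of frequency $\xi$ has
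$$\mathbb ED_j^2=4\sin^2\frac{\langle\xi,d_j\rangle}2,\qquad\mathbb E\,D_j(g_j+g_{j+1})=-2\xi\sin\langle\xi,d_j\rangle.$$
For such a wave, $\mathbb E\mathcal L=\Psi(\xi)$. Hence $\Psi\ge0$ and $\mathbb E\mathcal L(Y)=\int\Psi\,d\mu$.

**Step 2: decomposition of the field.** Scale $\mu$ so that $\mu(\mathcal D)=1/2$. The integral of $|\xi|^2d\mu$ outside $\pm\mathcal D$ is $O(\tau^2)$. Moreover $|h|=O(\tau)$ and $\sigma^2=|\theta|^2+O(\tau)$.

Write $Y=\operatorname{Re}\mathcal Y+Y'$. Here $\mathcal Y$ is the circular complex Gaussian field carrying the frequencies in $\mathcal D$. The independent field $Y'$ carries those outside $\pm\mathcal D$, and we may take $Y'(0)=0$. Then $z:=\mathcal Y(0)$ is standard Gaussian in $\mathbb R^2$, and
$$
P(x):=\mathbb E[Y(x)\mid z]=\operatorname{Re}(z\chi(x)),\qquad\chi(x):=2\int_{\mathcal D}e^{i\langle\xi,x\rangle}d\mu=e^{i\langle\theta+h,x\rangle}+O(\tau^2).
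$$
The last estimate holds on $\Lambda$, for the gradient as well. The remainder $Y-P$ is independent of $z$. Its values $y_j$ and gradients $g_j$ at the points $p_j$ are centered Gaussian variables of size $O(\tau)$.

The values $w_j:=P(p_j)$ and gradients $G_j:=\nabla P(p_j)$ are linear functions of $z$. Their coefficients are within $O(\tau)$ of those of the plane wave of frequency $\theta$, which we call the regular configuration. Let $T_j$ be the sector of the $z$-plane where $w_j$ is maximal.

**Step 3: effect of the remainder.** Condition on $(y,g)$, and let $t$ be its norm. For $t\le1$ and $|z|\ge Ct$, adding $y$ changes the maximizer only inside half-strips along the rays separating $T_j$ from $T_{j+1}$. Their signed widths are $s_j=D_j/|w_{j+1}-w_j|$, where linear forms are identified with vectors. The disc $|z|\le Ct$ contributes $O(t^4)$ to all integrals below. Hence the conditional expectation of $|\nabla M(0)|^2$ is
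$$
\sum_j\int_{T_j}|G_j+g_j|^2d\gamma+\sum_j\int_0^\infty\!\!\int_0^{s_j}\big(|G_j+g_j|^2-|G_{j+1}+g_{j+1}|^2\big)\varphi(r)\varphi(s)\,ds\,dr+O(t^4),
$$
where $(r,s)$ are coordinates along and across the $j$-th ray.

We expand this expression to second order in $(y,g)$. The error is $O(t^3)$, and this bound trivially extends to $t\ge1$. The linear term has mean zero. The quadratic term depends smoothly on the configuration, so it may be evaluated at the regular one, at a cost $O(\tau t^2)$. There,
$$
\gamma(T_j)=\frac1n,\qquad s_j=\frac{D_j}{2\sin\alpha},\qquad G_j=\theta(s\cos\alpha+r\sin\alpha),\qquad G_{j+1}=\theta(s\cos\alpha-r\sin\alpha).
$$
The difference of squares on the $j$-th strip is
$$4|\theta|^2rs\sin\alpha\cos\alpha+2r\sin\alpha\,\langle\theta,g_j+g_{j+1}\rangle+O(t^2).$$
Integrating it yields the last two sums in $\mathcal L$. We now average over $(y,g)$ and subtract $\rho_n\sigma^2=\frac{\rho_n}n\sum_j\mathbb E(|G_j|^2+|g_j|^2)$. This gives
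$$
\sigma^2(\rho(\mu)-\rho_n)=F(P)+\mathbb E\mathcal L(Y-P)+O(\tau^3),\tag{9}
$$
where
$$F(P):=\sum_j\int_{T_j}|G_j|^2d\gamma-\frac{\rho_n}n\sum_j\int|G_j|^2d\gamma .$$

**Step 4: the planar part.** The function $F$ is smooth in the coefficients of $(w_j,G_j)$, and its differential vanishes at the regular configuration. Indeed, varying the $w_j$ only moves the rays, on which $|G_j|=|G_{j+1}|$. As for the $G_j$, let $(r',s')$ be coordinates along and across the bisector of $T_j$. Then $G_j=\theta s'$, and the first variation vanishes because $\int_{T_j}r's'\,d\gamma=0$ and $\int_{T_j}s'^2d\gamma=\rho_n/n$.

Replacing $P$ by the plane wave of frequency $\theta+h$ changes the coefficients by $O(\tau^2)$, and hence changes $F$ by $O(\tau^3)$. The gaps of this wave are $2\alpha+\langle h,d_j\rangle$. By (5),
$$F(P)=|\theta|^2\langle B^0_\theta h,h\rangle+O(\tau^3).$$
The same replacement gives $\mathbb E\mathcal L(P)=\Psi(\theta+h)+O(\tau^3)$, since $(\mathbb E\mathcal L)^{1/2}$ is a seminorm and $\Psi(\theta+h)=O(\tau^2)$. By independence,
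$$
\mathbb E\mathcal L(Y-P)=\Big[\int\Psi\,d\mu-\Psi(\theta+h)\Big]+O(\tau^3).
$$
This bracket is nonnegative, because $\Psi$ is nonnegative, even, and convex on $\mathcal D$. Dividing (9) by $\sigma^2$ and using (4) completes the proof. ∎

### A.5 Proof of Corollary 1

Set $\eta:=\rho(\mu)-\rho_n$, and let $\theta\in\Theta$ minimize $\tau:=\Delta(\theta)$. By Theorem 2, there is $\theta'$ with $|\theta'|\ge c$ and $\Delta(\theta')^2\le C\eta$. If $\eta\to0$ along a sequence of measures, Lemma 1 shows that all limit points of $\theta'$ belong to $\Theta$, so that $\tau\to0$. The converse implication also follows from Lemma 1. As $\eta$ and $\tau$ are bounded, we may assume that both are small.

The upper bound follows from Proposition 2, since $\Psi(\xi)/|\xi|^2\le C\min_\pm|\xi\pm\theta|^2$. For the lower bound, choose the sign of $\theta'$ so that it is close to $\theta$. Then $|\theta+h-\theta'|\le C\sqrt\eta$, and hence $\tau^2\le C(\eta+|h|^2)$. Proposition 2 gives $|h|^2\le C(\eta+\tau^3)$. Therefore $\tau^2\le C\eta$. ∎

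### A.6 Proof of Theorem 3

**Upper bound.** Choose $\theta$ achieving $b_*$, and set $\Sigma:=B_\theta^{1/2}/b_*$. Take $V[k]$ proportional to $\exp(-\langle\Sigma^{-1}k,k\rangle/4L'^2)\cos\langle\theta,k\rangle$. As $\operatorname{tr}\Sigma=1$, this filter belongs to $\mathcal V_L$ for some $L'\sim L$. By Poisson summation, up to exponentially small terms, $\nu$ is an equal mixture of Gaussians with means $\pm\theta$ and covariance $\Sigma^{-1}/4L'^2$. Thus $\tau=O(L^{-1})$ and $h=O(L^{-2})$. Proposition 2 gives
$$L^2(\rho-\rho_n)\to\tfrac14\operatorname{tr}(B_\theta\Sigma^{-1})=\tfrac14b_*^2.$$

**Lower bound.** Let $V_L\in\mathcal V_L$ satisfy $\rho-\rho_n=O(L^{-2})$. By Corollary 1, we may pass to a subsequence along which $\Delta(\theta)=O(L^{-1})$ for a fixed $\theta\in\Theta$. Set
$$f_L(y):=\frac{\sqrt2}{2\pi L}\widehat V_L(\theta+y/L)$$
on the disc $L(\mathcal D-\theta)$, and $f_L:=0$ elsewhere. Then $\|f_L\|_2\to1$, and $\int|y|^2|f_L|^2$ is bounded. Since $|\nabla\widehat V_L|$ is even and the discs $\pm\mathcal D$ are disjoint, the size constraint gives $\int|\nabla f_L|^2\le1$ on $L(\mathcal D-\theta)$.

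By Rellich's theorem and the moment bound, a subsequence converges in $L^2(\mathbb R^2)$ to some $f$ with $\|f\|_2=1$ and $\|\nabla f\|_2\le1$. The barycenters of $\mu$ and $\nu$ on $\mathcal D$ differ by $O(L^{-2})$, so $Lh\to\bar y:=\int y|f|^2$. Proposition 2, the expansion (4) and Fatou's lemma yield
$$
\liminf L^2(\rho-\rho_n)\ge\big\|B_\theta^{1/2}(y-\bar y)f\big\|_2^2+\langle B_\theta^0\bar y,\bar y\rangle .
$$
Integration by parts gives
$$
\operatorname{tr}B_\theta^{1/2}=-2\operatorname{Re}\int\bar f\;B_\theta^{1/2}(y-\bar y)\cdot\nabla f\le2\big\|B_\theta^{1/2}(y-\bar y)f\big\|_2,
$$
which proves the lower bound.

**Equality.** Equality requires $\operatorname{tr}B_\theta^{1/2}=b_*$, $\bar y=0$ and $\nabla f=-2b_*^{-1}B_\theta^{1/2}y\,f$. Hence $f$ is a complex multiple of $\exp(-\langle B_\theta^{1/2}y,y\rangle/b_*)$. Fourier inversion and Parseval's identity give the stated form of $V_L$ along the subsequence. Every subsequence has a further subsequence of this kind, which concludes the proof. ∎

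### A.7 Proof of Lemma 2

The distributional Laplacian of the convex function $f$ is a nonnegative measure. Let $\kappa_f$ be its product with the Gaussian density. Since $\langle x,\nabla f\rangle=f$, integration by parts gives
$$\mathbb E\langle\nabla\chi,\nabla f\rangle=\mathbb E[\chi f]-\int\chi\,d\kappa_f$$
for every bounded Lipschitz function $\chi$. Taking $\chi=1$ shows that $\kappa_f$ has mass $\mathbb Ef$. The same holds for $g$.

Let $s:=2\mathbb E|f-g|$, which we may assume positive, and let $\chi$ be $f-g$ truncated to $[-s,s]$. Subtracting the two identities gives
$$
\mathbb E\big[|\nabla f-\nabla g|^2\,\mathbf 1_{|f-g|<s}\big]\le s\big(\mathbb E|f-g|+\mathbb Ef+\mathbb Eg\big).
$$
The event has probability at least $1/2$, and $\nabla f-\nabla g$ is almost surely of the form $v_i-v_k'$. ∎

### A.8 Proof of Theorem 4

The function $d$ is even and subadditive, with $d(x)\le\pi\sqrt2\,|x|$ and $d(x)^2=\int|e^{i\langle\xi,x\rangle}-1|^2d\mu$. Set $Q:=\operatorname{diam}\Lambda+2$, which is comparable to $\sqrt n$.

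**Many near-periods.** By Fubini's theorem and Markov's inequality, there is $u'$ such that $\mathbb E|M(u)-M(u')|\le2\varepsilon\sqrt\Gamma$ for all $u$ in a subset of $[0,1]^2$ of area at least $1/2$. For each such $u$, Lemma 2 provides $p,p'\in\Lambda$ with $d(u-u'+p-p')^2\le32\delta^2$. As $p-p'\in\mathbb Z^2$, projecting onto $\mathbb R^2/\mathbb Z^2$ shows that
$$\mathcal B:=\{x:\ |x|\le Q,\ d(x)\le6\delta\}$$
has area at least $1/2$.

**Reduction to parallel lines.** By averaging, there is $\xi_0\in\Omega$ with $|\xi_0|\ge\lambda$ such that the mean of $|e^{i\langle\xi_0,x\rangle}-1|^2$ over $\mathcal B$ is at most $72\delta^2$. Set $e_1:=\xi_0/|\xi_0|$ and $\ell_0:=2\pi/|\xi_0|\in[1,C]$. At least half of $\mathcal B$ lies within $C\delta$ of the lines $\langle x,e_1\rangle\in\ell_0\mathbb Z$. In particular $\delta>0$. Projecting onto these lines, we find that the sets
$$
I_k:=\{t\in[-Q,Q]:\ d(k\ell_0e_1+te_2)\le C\delta\},\qquad|k|\le CQ,
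$$
satisfy $\sum_k|I_k|\ge c/\delta$. This sum is at most $CQ^2$, so $\delta\ge c/n$.

**Periodicity.** Some $t$ belongs to at least $c/(\delta Q)$ of the sets $I_k$. This number is at least $2$ when $n\delta^2$ is small enough. Two of the corresponding indices then differ by at most $C\delta Q^2$. Their difference, multiplied by $\ell_0$, is the required length $\ell$, by subadditivity of $d$.

**Orientation.** Some $I_k$ has measure $T\ge c/(\delta Q)$. Subtracting one of its points gives a set $I\subset[-2Q,2Q]$ of measure $T$ on which $d(te_2)\le C\delta$. For $s\neq0$, the set of $t\in[-2Q,2Q]$ with $|e^{ist}-1|\le y$ has measure at most $Cy(Q+1/|s|)$. Choosing $y$ so that this equals $T/2$, we get
$$
\frac1T\int_I|e^{ist}-1|^2dt\ge\frac{cT^2}{Q^2}\min(1,Q^2s^2).
$$
We take $s=\langle\xi,e_2\rangle$ and integrate against $\mu$. This gives
$$\int\min(1,Q^2\langle\xi,e_2\rangle^2)\,d\mu\le C\delta^2Q^2/T^2\le C\delta^4Q^4.\qquad∎$$

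### A.9 Proof of Lemma 3

Let $\psi:=(\max f-f)^{1/2}$. On each side of the maximizer we have $f'^2\ge2\kappa\psi^2$, so $|\psi'|\ge\sqrt{\kappa/2}$. The increasing rearrangement $\psi_*\ge0$ of $\psi|_E$, defined on $[0,|E|]$, therefore grows at rate at least $\sqrt{\kappa/8}$. It follows that
$$|\psi_*(s)^2-\psi_*(s')^2|\ge\frac\kappa8|s^2-s'^2|.$$
The variance of $f$ under the uniform law on $E$ is thus at least $(\kappa/8)^2$ times that of $s^2$ on $[0,|E|]$. The latter equals $\frac4{45}|E|^4$. ∎

### A.10 Proof of Theorem 5

**Attainment.** Take $\theta=\frac{2\pi}m(N^{-2},q/N)\in\Theta$, whose second coordinate exceeds $2/m$. For this plane wave, $M(u)=|z|\cos s(u)$, where $s(u)\in[-\alpha,\alpha]$ is the phase reduced modulo $2\alpha$. As $q\to\infty$, the law of $s(u)/\alpha$ given $z$ tends to the uniform law, uniformly in $z$. For $s$ uniform on $[-\alpha,\alpha]$, the variance of $s^2/2$ is $\alpha^4/45$. Hence $\varepsilon^2\sim2\alpha^4/45$. For fixed $q$, $\varepsilon$ is continuous under weak convergence of $\mu$, which covers filters of small bandwidth.

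For the other claims, consider a subsequence along which $n^2\varepsilon$ has a finite limit. We extract further subsequences freely.

**Step 1: a bounded period.** We have $\delta^2\le C\Gamma/n^2$, so Theorem 4 applies and $\ell\le C\sqrt\Gamma$. For $p\in\Lambda$, let $t_p\in[0,\ell)$ be $\langle p,e_1\rangle$ reduced modulo $\ell$. The two estimates of Theorem 4 give, for large $q$,
$$d(p-t_pe_1)\le C(\sqrt n\,\delta+n\delta^2)\le n^{-1/3}.$$
The Gaussian field $Y(\cdot+p)-Y(\cdot+t_pe_1)$ has its spectrum in $\Omega$, so each of its derivatives has standard deviation $O(n^{-1/3})$. By Sobolev embedding, for every fixed disc $K$,
$$
\mathbb E\max_{p\in\Lambda}\|Y(\cdot+p)-Y(\cdot+t_pe_1)\|_{C^2(K)}^4=O(n\cdot n^{-4/3})\to0.\tag{10}
$$
Integrating the derivative of $Y^2$ gives $\mathbb E\sup_{0\le t\le\ell}Y(te_1)^2\le1+C\ell$. Therefore $\Gamma\le C(1+\sqrt\Gamma)$, and both $\Gamma$ and $\ell$ are bounded.

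**Step 2: the limit field.** We may assume that $\ell$ converges, that $e_1\to e$, and that $\mu_q\to\mu_\infty$ weakly. By Theorem 4, $\mu_\infty$ is carried by finitely many integer multiples of one frequency parallel to $e$. By hypothesis, it has no mass at $0$. The limit field is thus $Z(\langle x,e\rangle)$, where $Z=\sum_{k\ge1}Z_k$ is a finite sum of independent Gaussian sinusoids. The frequency of $Z_k$ is $2\pi k/\ell_*$, and we choose $\ell_*$ so that the indices of the nonzero terms have greatest common divisor $1$.

A continuous Gaussian process on a compact metric space, whose increments between distinct points have nonzero variance, almost surely has a unique maximizer (Kim and Pollard, 1990, Lemma 2.6). Hence $Z$ has a unique maximizer $t_*$ modulo $\ell_*$. Set
$$Z_*:=Z(t_*)\ge0,\qquad\kappa:=-Z''(t_*)\ge0.$$
By stationarity, $t_*$ is uniform and independent of $\kappa$.

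We may also assume that the empirical measure of the $t_p$ converges to a probability measure $\varpi$, and that the sets $\{t_p\}$ converge in Hausdorff distance to a set $T$. The fields $Y$ converge in law in $C^2_{\rm loc}$, because their covariances converge and all their derivatives have bounded variances. By Skorokhod's representation and (10), we can arrange that, almost surely,
$$
\max_{p\in\Lambda}\|Y(\cdot+p)-Z(\langle\cdot,e\rangle+t_p)\|_{C^2(K)}\to0\qquad\text{for every disc }K.\tag{11}
$$
Then $M$ converges locally uniformly to $\max_{t\in T}Z(\langle\cdot,e\rangle+t)$. Since $\varepsilon\to0$, this limit is constant on $[0,1]^2$. By stationarity it is constant on $\mathbb R^2$, so it equals $Z_*$. By Gaussian concentration, $M(0)^2$ is uniformly integrable, and $\Gamma\to\mathbb EZ_*^2$.

**Step 3: counting arcs.** Fix a chord $\{x_0+se:s\in I\}$ of the unit square, with $x_0\perp e$, and a sample with $\kappa>0$. Let $0<\kappa'<\kappa$, and let $r>0$ be small enough that $Z''<-\kappa'$ on $[t_*-r,t_*+r]$. Consider the intervals
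$$I\cap\big(t_*+l\ell_*-t_p+[-r,r]\big),\qquad p\in\Lambda,\ l\in\mathbb Z,$$
and let $R_q$ be the number of those which are nonempty.

By (11), for large $q$, the function $s\mapsto Y(x_0+se+p)$ has second derivative at most $-\kappa'$ on each interval associated with $p$. Since $M\to Z_*$ uniformly, every $s\in I$ belongs to an interval associated with a maximizing $p$. This partitions $I$ into at most $R_q$ sets to which Lemma 3 applies. With $\overline M$ the mean of $M$ over the unit square, convexity of $s\mapsto s^5$ gives
$$
\int_I\big(M(x_0+se)-\overline M\big)^2ds\ge\frac{\kappa'^2|I|^5}{720\,R_q^4}.
$$
Letting $q\to\infty$ and then $r\to0$, the upper limit of $R_q/n$ is at most
$$\Xi:=\sum_{l\in\mathbb Z}\varpi(t_*+l\ell_*-I).$$
The variable $\Xi$ is independent of $\kappa$ and has mean $|I|/\ell_*$. Letting $\kappa'\to\kappa$, Fatou's lemma and Jensen's inequality give
$$
\liminf n^4\,\mathbb E\int_I(M-\overline M)^2\ge\frac{|I|^5}{720}\,\mathbb E\kappa^2\;\mathbb E\,\Xi^{-4}\ge\frac{|I|\,\ell_*^4}{720}\,\mathbb E\kappa^2 .
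$$
We integrate over all chords parallel to $e$, using Fatou's lemma again. Since $\varepsilon^2\Gamma=2\,\mathbb E\int_{[0,1]^2}(M-\overline M)^2$ and $\kappa=(2\pi/\ell_*)^2\sum_kk^2Z_k(t_*)$, we obtain
$$
\lim n^4\varepsilon^2\ \ge\ \frac{2\pi^4}{45}\cdot\frac{\mathbb E\big(\sum_kk^2Z_k(t_*)\big)^2}{\mathbb EZ_*^2}.\tag{12}
$$

**Step 4: harmonics increase the error.** Let $Z_k$ be a nonzero term, and set $Z_*^{(k)}:=\max(Z-Z_k)\ge0$. We have $Z_k(t_*)\ge Z_*-Z_*^{(k)}$, and therefore
$$
2Z_*Z_k(t_*)\ge Z_*^2-(Z_*^{(k)})^2 .
$$
Conditionally on $Z-Z_k$, the variable $Z_*$ has mean at least $Z_*^{(k)}$ by Jensen's inequality. It is also unbounded, hence not constant. Thus $\mathbb E[Z_*Z_k(t_*)]>0$. It follows that
$$
\mathbb E\Big(\sum_kk^2Z_k(t_*)\Big)^2\ge\mathbb EZ_*^2+2\sum_k(k^2-1)\,\mathbb E[Z_*Z_k(t_*)]\ge\mathbb EZ_*^2,
$$
with strict inequality unless $Z=Z_1$. By (12), the lower bound holds.

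If $n^2\varepsilon$ converges to the optimal constant, every subsequence of $(\mu_q)$ therefore has a further subsequence converging to some $\mu_\theta$. This is the last assertion of the theorem. ∎
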